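# Covering and counting the solutions of the chance-constrained knapsack problem with normal item sizes

Claude

*Autonomous unpublished manuscript*

**Keywords:** Stochastic knapsack; Chance constraint; Approximate counting

**Abstract.** We study the family of all item sets that satisfy a knapsack chance constraint with normal sizes, nonnegative means and reliability above 1/2. For independent sizes, polynomially many ordinary knapsack constraints, each of which implies the chance constraint, cover all but an $\epsilon$ fraction of this family. When the conic form of the constraint has rational data, we also give a deterministic Fully Polynomial Time Approximation Scheme (FPTAS) for the number of feasible sets, without relaxing the constraint. The scheme allows nonnegative correlations, given a decomposition of the covariance matrix of constant rank-width. Neither condition on the covariance can be dropped unless P = NP.

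## 1. Introduction

An instance consists of $n$ items with jointly normal sizes $\xi_1,\dots,\xi_n$ of nonnegative mean, a capacity $B>0$ and a reliability level $1/2<\rho<1$. A set $S$ of items is *feasible* if

$$\Pr\Big(\sum_{j\in S}\xi_j\le B\Big)\ge\rho. \tag{1.1}$$

Let $\mathcal F$ be the family of feasible sets, and let $N=|\mathcal F|$. For independent sizes, Goyal and Ravi [7] write $\mathcal F$ as a union of two-dimensional knapsacks indexed by a parameter. Their PTAS shows that polynomially many parameter values retain one solution of nearly maximum profit. We ask whether a reformulation of polynomial size can retain nearly *all* solutions, and whether the solutions can be counted.

The question arises when a risk limit is fixed before the objective is known. A planner may wish to publish a list of linear budget rules such that any portfolio passing one of them is safe. The fraction of safe portfolios that fail every rule measures how conservative the list is.

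We prove two results.

- **Covering (independent sizes).** The reformulation of [7] can need exponentially many parameter values to retain half of $\mathcal F$. We add its two constraints with a suitable multiplier and obtain an ordinary knapsack constraint that still implies (1.1). One such constraint retains an $\Omega(1/n)$ fraction of $\mathcal F$, and $O(n^{14}/\epsilon^5)$ of them retain a $1-\epsilon$ fraction (Lemma 3.1 and Theorem 3.3). Retaining all of $\mathcal F$ can take exponentially many.
- **Counting.** For rational conic data, we compute $N$ deterministically within a factor $1\pm\epsilon$ in time $(n/\epsilon)^{O(r+1)}L^{O(1)}$, where $L$ is the input length (Theorem 4.3). The covariances must be nonnegative, and $r$ is the width of a given decomposition of the covariance matrix. Independent sizes have $r=0$. Models with a fixed number of factors, covariances of fixed bandwidth and Gaussian Markov chains have constant $r$.

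Earlier work on (1.1) concerns optimization. Shabtai et al. [17] give an FPTAS that may exceed the capacity. Kim and Lee [10] use the linear inequalities of Section 3 to solve a continuous relaxation. The inequalities are therefore known, and our contribution is the bound on how many are needed.

For linear knapsack constraints, Morris and Sinclair [14] and Dyer [4] give randomized counting schemes. Gopalan et al. [6] give a deterministic FPTAS for any fixed number of such constraints. Faster algorithms for one constraint appear in Chen et al. [2] and Jin et al. [8]. For a general quadratic inequality, De et al. [3] count deterministically with additive error $\epsilon2^n$ in time exponential in $1/\epsilon$. The generator of Kane and Rao [9] improves the dependence on $\epsilon$, but not to a polynomial. We know of no earlier deterministic FPTAS for counting the solutions of (1.1), even for independent sizes.

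We borrow several tools. Rounding followed by the deletion of one item is due to Dyer [4]. With Lemma 2.1, his rejection sampling already gives a *randomized* scheme for independent sizes. Gopalan et al. [6] combine this rounding with a compression that orders partial solutions by their weight in each constraint. A conic constraint has no such order, so we use the $\epsilon$-approximations of Vapnik and Chervonenkis [18], built by Matoušek's merge-and-reduce method [13]. Lemma 3.2 adapts the count of Kővári, Sós and Turán [12]. The geometry behind it is familiar from points in convex position in Minkowski sums [5].

## 2. Conic formulation

Let $a_j$ be the mean of $\xi_j$. Let $C$ be the covariance matrix multiplied by $\Phi^{-1}(\rho)^2$, where $\Phi$ is the standard normal distribution function. Put

$$a(S)=\sum_{j\in S}a_j,\qquad V(S)=\sum_{i,j\in S}C_{ij},\qquad g(S)=a(S)+\sqrt{V(S)}.$$

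Standardizing the total size shows that (1.1) is equivalent to $g(S)\le B$. In algorithmic statements the input is $(a,C,B)$, with rational entries. Unless stated otherwise, we scale so that $B=1$ and assume that $n\ge2$, $0<\epsilon<1$ and $C_{ij}\ge0$ for all $i,j$. Subsets of feasible sets are then feasible. For independent sizes we write $v_j=C_{jj}$.

**Lemma 2.1.** *The family $\mathcal F^+=\{S: g(S)\le 1+\frac1{2n}\}$ has at most $(n+1)N$ members.*

**Proof.** For $j\in S$,

$$V(S)-V(S-j)=2\sum_{i\in S}C_{ij}-C_{jj}\ge\sum_{i\in S}C_{ij}.$$

These differences sum to at least $V(S)$. Since $\sqrt x-\sqrt y\ge(x-y)/(2\sqrt x)$ for $x>0$ and $y\ge0$, we obtain

$$\sum_{j\in S}\big(g(S)-g(S-j)\big)\ge a(S)+\tfrac12\sqrt{V(S)}\ge\tfrac12g(S).$$

This also holds when $V(S)=0$. Hence every nonempty $S\in\mathcal F^+$ has an item $j$ with $g(S-j)\le(1-\frac1{2n})g(S)\le1$. Each member of $\mathcal F^+$ is thus a feasible set with at most one item added. ∎

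For independent sizes, the reformulation of [7] expresses $\mathcal F$ as the union of the families

$$\mathcal Q_\mu=\{S: a(S)\le\mu,\ V(S)\le(1-\mu)^2\},\qquad 0\le\mu\le1. \tag{2.1}$$

*Exponential loss example.* Let $n=4k$ and

$$d_j=2^j8^{-n},\qquad a_j=\frac1{2k}+d_j,\qquad v_j=\frac1{4k}-d_j.$$

A set of $k$ items with $\Delta=\sum_{j\in S}d_j$ has $a(S)=\frac12+\Delta$ and $V(S)=\frac14-\Delta\le(\frac12-\Delta)^2$, so it is feasible. Larger sets have $a(S)>\frac12$ and $V(S)>\frac14$, so they are infeasible. Since $\binom n{i-1}\le\frac13\binom ni$ for $i\le k$, the sets with fewer than $k$ items make up at most a third of $\mathcal F$.

Suppose $\mathcal Q_\mu$ contains two sets of $k$ items, with sums $\Delta<\Delta'$. Then $\frac14-\Delta\le(\frac12-\Delta')^2$, that is, $\Delta'-\Delta\le\Delta'^2$. This is impossible, because $\Delta'-\Delta\ge2\cdot8^{-n}$ and $\Delta'^2<4\cdot16^{-n}$. Covering half of $\mathcal F$ therefore takes at least $N/6=2^{\Omega(n)}$ values of $\mu$.

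## 3. Parametric knapsack reformulation

In this section the sizes are independent. Put $\tau=1-\mu$, multiply the first constraint of (2.1) by $2\tau$ and add it to the second. This suggests defining, for all $\tau>0$,

$$\mathcal H_\tau=\{S:\ell_\tau(S)\le2\tau-\tau^2\},\qquad \ell_\tau(S)=\sum_{j\in S}(v_j+2\tau a_j).$$

Let $\mathcal H_0=\{S:V(S)=0,\ a(S)\le1\}$. Each $\mathcal H_\tau$ is the solution set of an ordinary knapsack constraint. It is contained in $\mathcal F$, because $2\tau\sqrt{V(S)}\le V(S)+\tau^2$. Conversely, a feasible set $S$ belongs to $\mathcal H_{\tau(S)}$, where $\tau(S)=1-a(S)$.

*Exact covering example.* Before scaling, let $B=2^k$. Take $k$ items with $v_j=0$ and means $1,2,\dots,2^{k-1}$. Add $2k$ items with mean $0$ and $v_j=1,2,\dots,2^{2k-1}$. For every integer $0<t<B$, some set has $a(S)=B-t$ and $V(S)=t^2$. After scaling, this set lies in $\mathcal H_\tau$ only for $\tau=t/B$. An exact cover therefore needs at least $2^{n/3}-1$ parameter values.

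We first show that one value already retains a substantial fraction.

**Lemma 3.1.** *Some $\tau\ge0$ satisfies $|\mathcal H_\tau|\ge N/(1+\pi^2n/8)$. There are instances in which $|\mathcal H_\tau|\le2N/(n+1)$ for every $\tau$.*

**Proof.** Write $\sigma_j=\sqrt{v_j}$. Let $S$ be feasible with $s=\sqrt{V(S)}>0$, and let $j\in S$ have $\sigma_j>0$. Since $a(S-j)\le1-s$,

$$\ell_\tau(S-j)-(2\tau-\tau^2)\le(\tau-s)^2-\sigma_j^2.$$

Choose the integer $k\ge1$ with $(2k-1)\sigma_j\le s<(2k+1)\sigma_j$. Then $S-j\in\mathcal H_{2k\sigma_j}$ and $v_j/V(S)\le(2k-1)^{-2}$. For fixed $j$ the map $S\mapsto S-j$ is injective, so

$$N-|\mathcal H_0|=\sum_{\substack{S\in\mathcal F\\V(S)>0}}\ \sum_{j\in S}\frac{v_j}{V(S)}\le\sum_{j=1}^n\sum_{k\ge1}\frac{|\mathcal H_{2k\sigma_j}|}{(2k-1)^2}\le\frac{\pi^2n}{8}\max_\tau|\mathcal H_\tau|.$$

For the second claim, take $a_j=1-t_j$ and $v_j=t_j^2$ with distinct $t_j\in(0,1)$. Only the empty set and the singletons are feasible, and $\{j\}\in\mathcal H_\tau$ only for $\tau=t_j$. ∎

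To retain nearly everything, we must bound the number of solutions that lie very close to the curve $V=(1-a)^2$. We use a combinatorial argument, which is independent of the scale of the data.

Consider a matrix with row set $X$ and column set $Y$ in which some entries are colored. A $2\times2$ submatrix is *proper* if all four entries are colored and the two colors differ in each of its rows and each of its columns. Fix $0<\theta<1$. A colored entry is *row-heavy* if its color occurs at least $\theta|Y|$ times in its row. It is *column-heavy* if its color occurs at least $\theta|X|$ times in its column. It is *light* if it is neither.

**Lemma 3.2.** *A matrix with no proper submatrix has at most $\sqrt{3\theta}\,|X||Y|$ light entries.*

**Proof.** Let there be $\lambda|X||Y|$ light entries. Count the triples $(x,x',y)$ for which $(x,y)$ and $(x',y)$ are light and have different colors. A column with $h$ light entries contributes at least $h^2-\theta|X|^2$ triples. By convexity, the total is at least $(\lambda^2-\theta)|X|^2|Y|$.

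Now fix one triple $(x,x',y_0)$. In any other triple $(x,x',y)$, column $y$ has the same color as column $y_0$ in row $x$ or in row $x'$, since there is no proper submatrix. Both entries in column $y_0$ are light, so there are at most $2\theta|Y|$ choices of $y$, including $y_0$. The total is therefore at most $2\theta|X|^2|Y|$, and $\lambda^2\le3\theta$. ∎

For a finite set $P\subset[0,\infty)$ containing $0$, call the components of $[0,\infty)\setminus P$ its *gaps*. Set

$$\theta=\frac{\epsilon^2}{12n^4},\qquad W=(4n^2+1)(16n^3+1),\qquad K=\Big\lceil\frac{4nW}{\epsilon\theta^2}\Big\rceil=O\Big(\frac{n^{14}}{\epsilon^5}\Big).$$

**Theorem 3.3.** *Let the sizes be independent. Suppose each gap of $P$ contains $\tau(S)$ for at most $N/K$ feasible sets $S$. Then*

$$\bigcup_{\tau\in P}\mathcal H_\tau\subseteq\mathcal F\qquad\text{and}\qquad\Big|\bigcup_{\tau\in P}\mathcal H_\tau\Big|\ge(1-\epsilon)N.$$

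*Such a set $P$ exists with $|P|\le K+1$.*

**Proof.** For existence, sort the $N$ numbers $\tau(S)$, take every $\lceil N/K\rceil$-th one, and add $0$.

Let $\mathcal U$ consist of the feasible sets that are not covered. Since $0\in P$, each $S\in\mathcal U$ has $V(S)>0$ and hence $\tau(S)>0$. The set $\{\tau>0:S\in\mathcal H_\tau\}$ is an interval that contains $\tau(S)$ and avoids $P$. It lies in one gap, which we call the *color* of $S$. Each color is used at most $N/K$ times. If $S,S'\in\mathcal U$ have different colors, then $\mathcal H_{\tau(S)}$ contains $S$ but not $S'$, and so

$$\ell_{\tau(S)}(S)<\ell_{\tau(S)}(S'). \tag{3.1}$$

*Arranging the sets in matrices.* Round each $a_j$ down to a multiple $\hat a_j$ of $1/(4n^2)$. Round each $v_j$ down to a multiple $\hat v_j$ of $1/(16n^3)$. Let

$$\mathcal R=\{S:\hat a(S)+\sqrt{\hat v(S)}\le1\}.$$

Rounding lowers each of $a(S)$ and $\sqrt{V(S)}$ by at most $1/(4n)$. Thus $\mathcal F\subseteq\mathcal R\subseteq\mathcal F^+$, and $|\mathcal R|\le(n+1)N$ by Lemma 2.1.

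For $0\le t\le n$, split a set $S$ into its *head* $S\cap[t]$ and its *tail* $S\setminus[t]$. The *state* of a head $x$ is the pair $(\hat a(x),\hat v(x))$. At most $W$ states occur among members of $\mathcal R$.

For each such state $u$, form a matrix $M_{t,u}$. Its rows are the heads with state $u$. Its columns are the tails that complete these heads to members of $\mathcal R$, and they depend only on $u$. For fixed $t$, the entries of these matrices partition $\mathcal R$. The entries that belong to $\mathcal U$ keep their colors.

*Few entries are light.* Suppose heads $x,x'$ and tails $y,y'$ form a proper submatrix. Consider the two affine functions of $\tau$

$$\ell_\tau(x)-\ell_\tau(x')\qquad\text{and}\qquad\ell_\tau(y)-\ell_\tau(y').$$

By (3.1), both are negative at $\tau(x\cup y)$. The other three entries give the sign patterns $(+,-)$, $(-,+)$ and $(+,+)$ in the same way. But each function changes sign at most once, so at most three strict sign patterns occur. Hence no $M_{t,u}$ has a proper submatrix.

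By Lemma 3.2, the number of sets that are light for some $t\in\{1,\dots,n-1\}$ is at most

$$(n-1)\sqrt{3\theta}\,|\mathcal R|\le\epsilon N/2. \tag{3.2}$$

*Few entries are never light.* Let $S\in\mathcal U$ not be counted in (3.2). It is column-heavy for $t=0$, where its matrix has one row. It is row-heavy for $t=n$, where its matrix has one column. Let $t\ge1$ be the first index at which $S$ is row-heavy. Then $S$ is column-heavy at $t-1$.

Fix this $t$, the state $u$ of $S\cap[t-1]$, and whether $t\in S$. There are at most $2nW$ choices, and each determines the state $u'$ of $S\cap[t]$. The members of $\mathcal R$ that match the choice form a matrix $Z$. Its row set $X$ is that of $M_{t-1,u}$, and its column set $Y$ is that of $M_{t,u'}$. Each row of $Z$ is a complete row of $M_{t,u'}$. Each column of $Z$ is a complete column of $M_{t-1,u}$.

Let color $\gamma$ occur $m_\gamma$ times in $Z$. At most $m_\gamma/(\theta|Y|)$ rows contain it at least $\theta|Y|$ times. At most $m_\gamma/(\theta|X|)$ columns contain it at least $\theta|X|$ times. A set $S$ of color $\gamma$ that gives rise to our choice lies in such a row and in such a column. The number of sets giving rise to the choice is therefore at most

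$$\sum_\gamma\frac{m_\gamma^2}{\theta^2|X||Y|}\le\frac{\max_\gamma m_\gamma}{\theta^2}\le\frac{N}{K\theta^2}.$$

Summing over the $2nW$ choices gives at most $\epsilon N/2$ sets. With (3.2), we obtain $|\mathcal U|\le\epsilon N$. ∎

## 4. Deterministic counting

We now allow correlations. A *decomposition* is a rooted binary tree whose leaves are the items and whose internal nodes have two children. We identify a node with the set $A$ of items below it. The *width* $r$ is the largest rank of a submatrix $C[A,[n]\setminus A]$. This is the analogue over the rationals of the rank-width of Oum and Seymour [15].

If $C$ is a diagonal matrix plus a matrix of rank $k$, every tree has width at most $k$. The tree that adds the items one at a time has width at most $k$ when $C$ has bandwidth $k$, and at most $1$ for a Gaussian Markov chain.

Delete the items that are infeasible on their own, which does not increase the width. For a node $A$, a set $S\subseteq A$ and an item $j\notin A$, put $c_j(S)=\sum_{i\in S}C_{ij}$. For $T\subseteq[n]\setminus A$,

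$$V(S\cup T)=V(S)+V(T)+2\sum_{j\in T}c_j(S). \tag{4.1}$$

The vectors $c(S)=(c_j(S))_{j\notin A}$ lie in a space of dimension at most $r$. If $S$ is feasible, the Cauchy–Schwarz inequality gives $0\le c_j(S)\le\sqrt{V(S)C_{jj}}\le1$.

We use the standard fact that $h$ affine functions on $\mathbb R^d$ have at most $(2h+1)^d$ sign vectors. These can be listed by adding one function at a time and testing each extension by linear programming [16].

Let $\delta=1/(48n^4)$. Two feasible subsets of $A$ are in the same *cell* if $a(S)$, $V(S)$ and all $c_j(S)$ agree after rounding down to multiples of $\delta$. The cell is determined by two rounded numbers and the position of $c(S)$ relative to $O(n/\delta)$ hyperplanes. Each node therefore has $n^{O(r+1)}$ cells.

Keeping one set per cell would perturb the constraint. We keep a small weighted sample from each cell. A *test* at $A$ is a family

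$$\{S\subseteq A:\ S\cup T\in\mathcal F,\ a(S\cup T)\in J\},$$

where $T\subseteq[n]\setminus A$ and $J$ is an interval.

**Lemma 4.1.** *Let $D$ be a family of subsets of $A$ with positive rational weights of total $w(D)$, and let $0<\eta<1$. We can compute new nonnegative weights on $D$ with the same total, at most $m=(n/\eta)^{O(1)}$ of them nonzero, such that the weight of every test changes by at most $\eta\,w(D)$. The running time is $|D|(n/\eta)^{O(r+1)}$ times a polynomial in the bit length of the numbers.*

**Proof.** Map $S$ to the point $\varphi(S)=(a(S),\,V(S)-a(S)^2,\,c(S))$, which lies in a space of dimension at most $r+2$. By (4.1), the inequality $V(S\cup T)\le(1-a(S\cup T))^2$ is equivalent to

$$\big(V(S)-a(S)^2\big)+2\big(1-a(T)\big)a(S)+2\sum_{j\in T}c_j(S)\le\big(1-a(T)\big)^2-V(T).$$

For fixed $T$ this is linear in $\varphi(S)$. The remaining conditions of a test, $a(S\cup T)\le1$ and $a(S\cup T)\in J$, confine $a(S)$ to an interval. Every test is thus cut out by three halfspaces.

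Let $\beta=\eta/n$, and suppose first that $|D|\le2m$. Let $\mathcal Z$ consist of the subsets of $D$ cut out by three halfspaces, together with their complements. Apply the bound on sign vectors in the space of halfspace coefficients. It gives $|\mathcal Z|\le2(4m+1)^{3(r+3)}$ and lets us list $\mathcal Z$. Take $m=\lceil\kappa n/\beta\rceil^3$ for a large absolute constant $\kappa$. Since $r\le n$, we have $\ln|\mathcal Z|\le m\beta^2/2$.

For $Z\in\mathcal Z$, let $p_Z=w(Z)/w(D)$. We choose $m$ members of $D$ one at a time, allowing repetition. Let $n_k(Z)$ be the number of the first $k$ choices that lie in $Z$, and let

$$\Psi_k=\sum_{Z\in\mathcal Z}\frac{(1+\beta)^{n_k(Z)}}{(1+\beta p_Z)^k}.$$

Drawing the next member with probability proportional to its weight leaves $\Psi$ unchanged in expectation. We can therefore pick a member that does not increase $\Psi$. At the end $\Psi_m\le|\mathcal Z|$, so

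$$n_m(Z)\ln(1+\beta)\le m\beta p_Z+m\beta^2/2.$$

Using $\ln(1+\beta)\ge\beta-\beta^2/2$ and $n_m(Z)\le m$, we get $n_m(Z)/m\le p_Z+\beta$. The same bound for the complement gives $n_m(Z)/m\ge p_Z-\beta$. Give each choice weight $w(D)/m$. This preserves the total and changes every test by at most $\beta\,w(D)$.

In general $|D|\le2^n$. Start with singleton groups and merge groups in pairs, for at most $n$ rounds. Apply the step above whenever a group has more than $m$ members. In each round, the errors in any one test sum to at most $\beta\,w(D)$. The total error is at most $\eta\,w(D)$, and the step is used at most $|D|$ times. ∎

Fig. 1 describes the algorithm.

> **Algorithm $\mathcal A$.**
>
> Input: $a$, $C$, a decomposition, and $\epsilon$. Let $\eta=\epsilon/n^2$.
>
> 1. Give each leaf $\{j\}$ the list $\emptyset,\{j\}$, with weight $1$ on each set.
> 2. For each internal node $A$, children before parents:
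>
>    (a) Form every union of one set from each child's list. Its weight is the product of the two weights.
>
>    (b) Discard the infeasible sets and group the others into cells.
>
>    (c) Apply Lemma 4.1 to each cell. The sets of positive weight form the list of $A$.
> 3. Return the list of the root.
>
> **Fig. 1.** Algorithm $\mathcal A$ for counting feasible sets.

A cell can contain exponentially many sets that have no feasible completion by a given $T$. The next lemma shows that such cells cause no error, and that the other cells can be charged to $\mathcal F^+$.

**Lemma 4.2.** *For every interval $J$, the weight that the returned list gives to $\mathcal G=\{S\in\mathcal F:a(S)\in J\}$ differs from $|\mathcal G|$ by at most $\epsilon N$.*

**Proof.** After $i$ internal nodes have been processed, the nodes that have a list but whose parent does not form a partition of $[n]$. For $S\subseteq[n]$, let $w_i(S)$ be the product over these nodes $A$ of the weight of $S\cap A$. Sets missing from a list have weight zero. Then $w_0\equiv1$, and $w_{n-1}$ is the output.

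Write $x_+=\max(x,0)$ and define

$$\mathcal F_k=\Big\{S:\ \big(a(S)-k\delta\big)_++\sqrt{\big(V(S)-3nk\delta\big)_+}\le1\Big\}.$$

We have $\mathcal F=\mathcal F_0\subseteq\dots\subseteq\mathcal F_n\subseteq\mathcal F^+$, because $n\delta+\sqrt{3n^2\delta}\le1/(2n)$.

Let $S,S'$ lie in the same cell at $A$, and let $T\subseteq[n]\setminus A$. Replacing $S\cup T$ by $S'\cup T$ changes $a$ by at most $\delta$. By (4.1), it changes $V$ by at most $3n\delta$. Hence

$$S\cup T\in\mathcal F_k\quad\Longrightarrow\quad S'\cup T\in\mathcal F_{k+1}. \tag{4.2}$$

Let $A$ be the $i$-th node processed. Step 2(a) does not change the product weights. Step 2(b) only lowers weights, and it leaves the weights of members of $\mathcal F$ unchanged. For step 2(c), fix a set $T\subseteq[n]\setminus A$ and a cell $D$. The lists outside $A$ contribute a factor that depends only on $T$ and does not change.

If some $S\in D$ has $S\cup T\in\mathcal F_k$, then all of $D$ extends by $T$ into $\mathcal F_{k+1}$, by (4.2). The total weight of $D$ is preserved. Summing over $D$ and $T$ gives $w_i(\mathcal F_k)\le w_{i-1}(\mathcal F_{k+1})$. Iterating and using Lemma 2.1, we obtain

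$$w_{i-1}(\mathcal F_1)\le w_0(\mathcal F_i)\le(n+1)N. \tag{4.3}$$

Now consider $\mathcal G$. If no $S\in D$ has $S\cup T\in\mathcal F$, then the pair $(D,T)$ contributes nothing to $\mathcal G$, before or after the step. Otherwise all of $D$ extends by $T$ into $\mathcal F_1$. By Lemma 4.1, the contribution of the pair to $\mathcal G$ then changes by at most $\eta$ times its contribution to $\mathcal F_1$. Thus, by (4.3),

$$|w_i(\mathcal G)-w_{i-1}(\mathcal G)|\le\eta\,w_{i-1}(\mathcal F_1)\le\eta(n+1)N.$$

There are $n-1$ internal nodes, so the total error is at most $\eta n^2N=\epsilon N$. ∎

**Theorem 4.3.** *Let $a$, $C$ and $B$ be rational, with nonnegative means and covariances, and let a decomposition of width $r$ be given. The total weight returned by Algorithm $\mathcal A$ lies between $(1-\epsilon)N$ and $(1+\epsilon)N$. The algorithm is deterministic and runs in time*

$$(n/\epsilon)^{O(r+1)}L^{O(1)}.$$

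*For independent sizes, we can also compute in time polynomial in $L$ and $1/\epsilon$ a set $P$ of rationals such that the knapsacks $\mathcal H_\tau$, $\tau\in P$, cover at least $(1-\epsilon)N$ feasible sets.*

**Proof.** The estimate follows from Lemma 4.2 with $J=\mathbb R$. Each list has at most $n^{O(r+1)}m$ members, and step 2(a) at most squares this number. By induction, the weights at a node $A$ are integer multiples of $m^{-n(|A|-1)}$ and have total at most $2^{|A|}$. All numbers therefore have polynomial bit length, and Lemma 4.1 gives the running time.

For independent sizes, every decomposition has width $0$. Run $\mathcal A$ with accuracy $1/K$, where $K$ is as in Section 3. Let $P$ consist of $0$ and the numbers $\tau(S)=1-a(S)$ for the returned sets $S$. The feasible sets whose value $\tau(S)$ lies in a given gap of $P$ receive weight zero. By Lemma 4.2, there are at most $N/K$ of them. Theorem 3.3 now applies. ∎

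The following examples show that, unless P = NP, an FPTAS needs both a sign condition and a bound on the width.

*Covariances of both signs.* Given integers $b_1,\dots,b_n$, take $a=0$, $C=bb^{\mathsf T}$ and $B=1/2$. Every decomposition has width at most $1$. The feasible sets are those with $\sum_{j\in S}b_j=0$. Distinguishing $N=1$ from $N\ge2$ is the NP-complete problem of deciding whether a nonempty subset sums to zero.

*Unbounded width.* There is a constant $0<\gamma<1$ for which it is NP-hard to distinguish $\alpha(G)\ge k$ from $\alpha(G)\le(1-\gamma)k$, where $G$ has maximum degree $3$ and $\alpha$ is the independence number [1]. Let $G$ have $\nu$ vertices. Create $q=(2\nu)^{\lceil5/\gamma\rceil}$ items of mean zero for each vertex. If $S$ contains $y_u$ items of vertex $u$, define

$$V(S)=3\sum_uy_u^2+2\sum_{uv\in E(G)}y_uy_v.$$

The corresponding matrix is nonnegative and positive semidefinite. Scale it so that the constraint reads $V(S)\le3k$.

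If $\alpha(G)\ge k$, then $N\ge q^k$. For the other case, note that deleting an item whose vertex is repeated, or is adjacent to another chosen vertex, lowers $V(S)-3|S|$ by at least $2$. Hence $V(S)\ge3|S|+2(|S|-\alpha(G))$. If $\alpha(G)\le(1-\gamma)k$, feasible sets therefore have at most $(1-2\gamma/5)k$ items, and

$$N\le(\nu q+1)^{(1-2\gamma/5)k}\le q^{(1-\gamma/5)k}\le q^k/2.$$

An FPTAS would distinguish the two cases. A related hardness result for optimization is due to Klimm et al. [11].
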